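# OBDD Approximation of Bayesian Network Classifiers: A Short Proof Using One Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chubarian and Turán proved that a Tree Augmented Naive Bayes classifier (TAN) can be compiled in polynomial time into an ordered binary decision diagram (OBDD) which has small error under the input distribution of the classifier. We give a short, self-contained proof. The input distribution is a mixture of two class-conditional distributions, and we observe that for a one-sided approximation it is enough to control one of them. The OBDD is then built in a single top-down pass, by sorting prefixes according to their posterior odds and merging neighbors. The algorithm is deterministic, allows zero probabilities, and has one-sided multiplicative error. It also applies to quadratic threshold functions of bounded path-width.

## 1 Introduction

One way to make a learned model interpretable is to compile it into a representation which supports efficient reasoning. Chan and Darwiche [2] proposed ordered binary decision diagrams (OBDD) as such a representation for Bayesian network classifiers. Exact compilation can require superpolynomial size already for Naive Bayes, by the lower bound of Takenaga *et al.* [15] for threshold functions.

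Chubarian and Turán [5] showed that *approximate* compilation is efficient, even for the Tree Augmented Naive Bayes classifiers (TAN) of Friedman *et al.* [9]. Here an OBDD is compared to the classifier $f_N$ of a network $N$ under the *input distribution* $P_{N,X}$, which is obtained by summing out the class variable. We give a simpler proof of their theorem. It is stated in [5] with error at most $\varepsilon$, but the argument there gives one-sided multiplicative error, so we prove this stronger form.

**Theorem 1.1** (Chubarian and Turán [5]). *Let $N$ be a TAN with $n$ Boolean input variables and $d$-bit conditional probabilities, and let $0<\varepsilon\le 1$. In deterministic time $poly(n,d,1/\varepsilon)$ one can construct an OBDD of size $O(n^4d/\varepsilon)$ computing a function $g\ge f_N$ such that*
$$P_{N,X}(g\ne f_N)\le \varepsilon\, P_{N,X}(f_N=1)\le\varepsilon .$$

The proof in [5] has three parts, and each is removed or replaced here.

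1. **The mixture.** The input distribution need not have small width, so [5] constructs, through two auxiliary diagrams, a small-width distribution approximating it. We omit this part. If $g\ge f_N$, then $g$ errs only on inputs where class 0 is the likelier class. On those inputs class 0 carries at least half of the probability, so the distribution of class 0 is the only one needed.

2. **The representation.** In [5] the classifier becomes a quadratic threshold function by taking logarithms, which raises issues of precision and of zero probabilities. The variable ordering comes from results on path-width, and then requires d-separation and probabilistic inference. We compare exact odds and use a depth-first ordering, in which the edge probabilities needed are entries of the tables of $N$.

3. **The compression.** In [5] an implicit OBDD of exponential size is compressed from the bottom up using binary search. We build the small OBDD directly, from the top down.

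The third step is formulated for any distribution given by a *generator OBDD (GOBDD)* $D$, and any function with a *score* over $D$. Informally, a score ranks the prefixes leading to a node of $D$ by how favorable they are to acceptance.

**Theorem 1.2.** *Let $D$ be an $n$-variable GOBDD of width $w$ with $d$-bit probabilities, let $f$ be a Boolean function with a score over $D$, and let $0<\varepsilon\le1$. There is an OBDD of width $O(wn^2d/\varepsilon)$ computing a function $g\ge f$ such that*
$$P_D(g\ne f)\le\varepsilon\,P_D(f=1).$$
*It can be constructed deterministically using $poly(n,d,w,1/\varepsilon)$ bit operations, evaluations of $f$ and comparisons of scores.*

Section 2 gives the sources of the ideas used, and Section 3 contains the definitions. Section 4 finds a GOBDD and a score for a TAN. Section 5 proves Theorem 1.2 and derives the second theorem of [5], on quadratic threshold functions. Section 6 proves Theorem 1.1. The proofs of the two theorems use no outside results.

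## 2 Related work

Chubarian and Turán [6] extend their theorem to classifiers of bounded tree-width, which we do not treat here. Chubarian, Joyce and Turán [4] state the extension with multiplicative error and outline its proof, which has the three parts listed above.

Meka and Zuckerman [14] approximate monotone branching programs by rounding along an ordering of each layer. Gopalan, Klivans and Meka [11] give an algorithmic, multiplicative version for small-width distributions, on which [5] is based. Theorem 1.2 is a variant of their Theorem 4.2. That theorem assumes that one can find a state halfway between two given states, while comparisons suffice here.

The merging rule of Section 5 comes from approximate knapsack counting. It is essentially the sparsification step of Gawrychowski, Markin and Weimann [10], used in their simplification of the algorithm of Halman [12]. The same greedy grouping appears in Chen *et al.* [3], and its additive form is the Trim operator of Cohen, Shimony and Weiss [7]. We record the merges as the edges of an OBDD, as is done for relaxed decision diagrams (Bergman *et al.* [1]).

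Feng, Liu and Liu [8] sparsify likelihood ratios, by a different rule, to approximate total variation distance. Visiting the largest subtree last is a standard device for traversing trees with little memory. What the present paper adds is the reduction to one class in Section 6, and the combination of these tools into a direct proof.

## 3 Preliminaries

### Bayesian network classifiers

A *TAN* $N$ has a binary class variable $C$, binary input variables $X_1,\dots,X_n$, and a rooted forest on $[n]$. It specifies class probabilities $p_0,p_1$ and, for every $i$, a table with the distribution of $X_i$ given $C$ and the parent of $X_i$ in the forest, if there is one. For $x\in\{0,1\}^n$ let $p^i_c(x)$ be the entry of the $i$th table selected by $x$ and $C=c$. It depends only on $c$, on $x_i$ and on the bit of $x$ at the parent of $i$. The joint and input distributions are
$$P_N(x,c)=p_c\prod_{i=1}^n p^i_c(x),\qquad P_{N,X}(x)=P_N(x,0)+P_N(x,1).$$
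The classifier is defined by $f_N(x)=1$ iff $P_N(x,1)\ge P_N(x,0)$.

A *$d$-bit probability* is a fraction in $[0,1]$ with denominator at most $2^d$, where $d\ge1$. The values 0 and 1 are allowed.

### OBDD, GOBDD and scores

We number the variables in the order in which they are read. An *OBDD* has layers $0,\dots,n$. Layer 0 consists of the start node, and layer $n$ of sinks labeled 0 and 1. Each node on layer $\ell-1$ has a 0-edge and a 1-edge to layer $\ell$, corresponding to the values of $x_\ell$. Thus every *prefix* $u\in\{0,1\}^\ell$ *leads to* a node on layer $\ell$, and the value computed on $x$ is the label of the sink to which $x$ leads. The *size* is the number of nodes, and the *width* is the size of the largest layer.

A *GOBDD* $D$ is a diagram of the same form with one sink, in which the two edges leaving any other node carry probabilities summing to 1. For a prefix $u$, let $P_D(u)$ be the product of the probabilities along its path. This is a distribution on $\{0,1\}^\ell$ for every $\ell\le n$.

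A *score* for $f:\{0,1\}^n\to\{0,1\}$ over $D$ is a map $s$ from prefixes to $\mathbb Q\cup\{\infty\}$ with the following property. If $u,v\in\{0,1\}^\ell$ lead to the same node of $D$ and $s(u)\le s(v)$, then
$$f(uy)\le f(vy)\quad\text{for every } y\in\{0,1\}^{n-\ell}. \tag{1}$$

## 4 Representation of a TAN by a GOBDD and a score

Number the vertices of the forest in depth-first preorder, one tree at a time, visiting the children of each vertex in nondecreasing order of subtree size. Then parents precede their children. Let
$$H_\ell=\{j\le \ell : j \text{ has a child } k>\ell\}.$$

**Lemma 4.1.** *For every $\ell$ it holds that $2^{|H_\ell|}\le n$.*

*Proof.* Assume that $H_\ell$ is nonempty, and write $T_j$ for the subtree rooted at $j$. Let $j<j'$ be in $H_\ell$, and let $k>\ell$ be a child of $j$. As $j<j'<k$, the vertex $j'$ lies in the subtree of a child $k'$ of $j$ visited before $k$. Hence
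$$|T_j|>|T_{k'}|+|T_k|\ge2|T_{k'}|\ge 2|T_{j'}|.$$
The subtree of the largest element of $H_\ell$ has at least 2 vertices, so the subtree of the smallest element has at least $2^{|H_\ell|}$. □

**Lemma 4.2.** *There is a GOBDD $D$ of width at most $n$, with $d$-bit probabilities, such that $P_N(x,0)=p_0P_D(x)$ for every $x$, and $f_N$ has a score $s$ over $D$. One can construct $D$, and evaluate $s$ and $f_N$, in time $poly(n,d)$.*

*Proof.* The nodes on layer $\ell$ are the assignments to the variables indexed by $H_\ell$, and a prefix leads to its restriction to $H_\ell$. The edges are well defined as $H_\ell\subseteq H_{\ell-1}\cup\{\ell\}$. The parent of $\ell$, if there is one, belongs to $H_{\ell-1}$. So a node on layer $\ell-1$ and the bit $x_\ell$ determine the table entry $p^\ell_0(x)$, which we put on the corresponding edge. This defines $D$, and its width is bounded by Lemma 4.1.

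For a prefix $u$ of length $\ell$, write $P_N(uy,c)=A_c(u)R_c$, where
$$A_c(u)=p_c\prod_{i\le\ell}p^i_c(uy),\qquad R_c=\prod_{i>\ell}p^i_c(uy).$$
The first factor does not depend on $y$, as parents precede children. The second depends only on $c$, $y$ and the node of $D$ to which $u$ leads. Define $s$ to be the posterior odds
$$s(u)=A_1(u)/A_0(u),\qquad\text{with } s(u)=\infty \text{ whenever } A_0(u)=0 .$$

Let $u,v$ lead to the same node, with $s(u)\le s(v)$, and fix $y$. If $s(v)=\infty$ then $P_N(vy,0)=0$, so $f_N(vy)=1$. Otherwise both scores are finite. Then $f_N(uy)=1$ means $s(u)R_1\ge R_0$, which implies $s(v)R_1\ge R_0$, that is, $f_N(vy)=1$. This proves (1).

Evaluating $s$ and $f_N$ involves only products of at most $n+1$ of the given probabilities. □

## 5 Proof of Theorem 1.2

Let $s$ be the score and put $\delta=1/\lceil 2n/\varepsilon\rceil$. We construct an OBDD $B$ whose nodes on layer $\ell$ are prefixes of length $\ell$.

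### Description of $B$

The start node is the empty string. Given layer $\ell-1$, layer $\ell$ is obtained in three steps.

1. **Extend.** For every node $v$ on layer $\ell-1$ and every bit $a$, create the *candidate* $va$ and direct the $a$-edge of $v$ to it. The *candidate of* a prefix $u\in\{0,1\}^\ell$ is the one to which $u$ now leads. The *mass* $m(z)$ of a candidate $z$ is the sum of $P_D(u)$ over the prefixes $u$ with candidate $z$.

2. **Sort.** Candidates which, as strings, lead to the same node of $D$ form a *block*. List each block as $z_1,\dots,z_t$ in nonincreasing order of score, and put $M_i=m(z_1)+\dots+m(z_i)$.

3. **Merge.** Cut each list from left to right into *runs*. A run starting at $z_j$ ends at the last $z_k$ such that
$$M_k\le(1+\delta)M_j. \tag{2}$$
Keep only the first element of each run, and redirect to it all edges entering the run.

Finally, identify each node $v$ on layer $n$ with the sink labeled $f(v)$. Let $g$ be the function computed by $B$.

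Write $r(u)$ for the node to which a prefix $u$ leads, before this final identification. Merging takes place within blocks, so by induction on the length of $u$,
$$u,\ \text{its candidate and } r(u) \text{ lead to the same node of } D. \tag{3}$$

### Error

For $u\in\{0,1\}^\ell$ and $y\in\{0,1\}^{n-\ell}$ put $g_\ell(uy)=f(r(u)y)$. Then $g_0=f$ and $g_n=g$.

**Lemma 5.1.** *For $1\le\ell\le n$ it holds that*

*a) $g_{\ell-1}\le g_\ell$,*

*b) $P_D(g_\ell=1)\le(1+\delta)P_D(g_{\ell-1}=1)$.*

*Proof.* Fix a block $z_1,\dots,z_t$ on layer $\ell$ and a suffix $y\in\{0,1\}^{n-\ell}$. Consider the inputs $uy$ for which the candidate of $u$ is in this block. If the candidate is $z_i$, then $g_{\ell-1}(uy)=f(z_iy)$, while $g_\ell(uy)$ is obtained by replacing $z_i$ with the first element of its run. By (1),
$$f(z_1y)\ge f(z_2y)\ge\dots\ge f(z_ty),$$
which gives a).

Let $\rho$ be the product of the edge probabilities along $y$ in $D$, starting from the node of the block. By (3), the inputs considered which have candidate $z_i$ have total probability $\rho\, m(z_i)$.

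If $f(z_1y)=0$, then both functions reject all the inputs considered. Otherwise, let $z_j,\dots,z_k$ be the last run with $f(z_jy)=1$. Among the inputs considered, those accepted by $g_{\ell-1}$ have probability at least $\rho M_j$. Those accepted by $g_\ell$ have probability $\rho M_k$, which is at most $(1+\delta)\rho M_j$ by (2). Summing over all blocks and suffixes gives b). □

It follows that $g\ge f$. As $(1+\delta)^n\le e^{\varepsilon/2}\le1+\varepsilon$, it also follows that
$$P_D(g\ne f)=P_D(g=1)-P_D(f=1)\le\varepsilon P_D(f=1).$$

### Size and running time

If two consecutive runs start at $z_j$ and $z_{j'}$, then $M_{j'}>(1+\delta)M_j$. So $M_j$ is positive at the start of every run except possibly the first. A positive $M_j$ lies in $[2^{-dn},1]$. Hence a block has at most $2+\log_{1+\delta}2^{dn}=O(n^2d/\varepsilon)$ runs. There are at most $w$ blocks on a layer, which gives the bound on the width.

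Masses are computed along with the layers. By (3), $m(va)$ is the total mass of the run merged into $v$ (taken to be 1 for the start node), multiplied by the probability of the $a$-edge at the node of $D$ to which $v$ leads. All masses have a common denominator at most $2^{dwn}$, namely the product of the denominators at the nodes of $D$. Thus exact arithmetic takes polynomial time. The remaining work is sorting the blocks and evaluating $f$ on the last layer. This proves Theorem 1.2. □

### Quadratic threshold functions

The following consequence is not needed for Theorem 1.1.

**Corollary 5.2.** *Let $q$ be a quadratic polynomial with $d$-bit integer coefficients, and let $f(x)=1$ iff $q(x)\ge0$. Assume that for every $\ell$ at most $k$ of the variables $x_1,\dots,x_\ell$ share a term with one of $x_{\ell+1},\dots,x_n$. Let $D$ be a width-$w$ GOBDD with this variable ordering and $d$-bit probabilities, and let $0<\varepsilon\le 1$. Then an OBDD computing some $g\ge f$ with $P_D(g\ne f)\le\varepsilon P_D(f=1)$ can be constructed in time $poly(n,2^k,d,w,1/\varepsilon)$.*

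*Proof.* Let each node of $D$ on layer $\ell$ also record the values of these at most $k$ variables, as in Lemma 4.2. This gives a GOBDD of width at most $2^kw$ for the same distribution. Let $s(u)$ be the sum of the terms of $q$ all of whose variables are assigned by $u$. Then $q(uy)-s(u)$ depends only on $y$ and the recorded values. So $s$ is a score, and Theorem 1.2 applies. □

The least $k$ for which such an ordering exists is the path-width of the graph of quadratic terms (Kinnersley [13]). Thus the corollary gives Theorem 1.2 of [5], whose product construction also has $D$ read the variables in this ordering.

## 6 The input distribution and the proof of Theorem 1.1

Apply Theorem 1.2 to $f_N$, with the GOBDD $D$ and the score of Lemma 4.2. In time $poly(n,d,1/\varepsilon)$ this gives an OBDD of width $O(n^3d/\varepsilon)$, and so of size $O(n^4d/\varepsilon)$, computing a function $g\ge f_N$. By the definition of the classifier,
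$$P_{N,X}(x)\le 2P_N(x,0)\ \text{ if } f_N(x)=0,\qquad P_{N,X}(x)\ge 2P_N(x,0)\ \text{ if } f_N(x)=1 .$$
As $g\ge f_N$, every input with $g(x)\ne f_N(x)$ is of the first kind. Using $P_N(x,0)=p_0P_D(x)$, we get
$$P_{N,X}(g\ne f_N)\le 2p_0\,P_D(g\ne f_N)\le 2\varepsilon p_0\,P_D(f_N=1)\le\varepsilon\,P_{N,X}(f_N=1). \tag{4}$$
This proves Theorem 1.1. □

**Remark.** If one only asks for error at most $\varepsilon$, as in the statement in [5], then size $O(n^3/\varepsilon)$ is enough, independently of $d$. Replace (2) by $M_k\le M_j+\delta M_t$, so that a block has at most $1+1/\delta$ runs. In the proof of Lemma 5.1, each block and suffix now adds at most $\delta\rho M_t$ to the acceptance probability, and the numbers $\rho M_t$ sum to 1. Hence $P_D(g\ne f_N)\le n\delta\le\varepsilon/2$, and the first inequality of (4) gives $P_{N,X}(g\ne f_N)\le\varepsilon$.
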